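# Feature Collapse in Arbitrary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Feature collapse* is the tendency of a trained network to give the same embedding to words that play the same role. We prove it for every architecture with a learned input bias, including transformers with learned positional embeddings. Start from any bounded weights that fit the training set, and continue training on a smooth bounded loss by noisy gradient flow with weight decay. For uniform or power-law word frequencies, almost all pairs of synonyms receive almost identical embeddings in time polynomial in the vocabulary size. The rarest words need only be seen a bounded number of times. The proof uses neither convexity nor convergence to equilibrium. It rests on an inequality, valid for every corpus, whose constants do not depend on the width or depth of the network. We also show that, at minimizers, generalization requires collapse, and that batch normalization removes the dependence on word frequencies.

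## 1 Introduction

A network that reads text starts by looking up a vector for each word. Nothing in its design says that *butter* and *cheese* are alike, yet after training their vectors are typically close. Laurent, von Brecht and Bresson [10] named this phenomenon *feature collapse*. They proved it for a linear classifier placed on top of the embeddings, at the global minimizers of the true risk of a fully symmetric task.

The networks used in practice are deep and nonlinear, and they are trained for a finite time on finite data. For them it is not even clear why collapse should occur. An expressive network can store two synonyms in unrelated places and still treat them alike. The loss then gives it no reason to merge them.

We show that collapse has a cause that does not depend on the architecture. It needs weight decay, some noise, and a bias able to absorb a common shift of all the embeddings. Section 2 explains the mechanism on an example, and section 3 states the following results.

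1. **Training produces collapse.** From any bounded weights that fit the data, noisy gradient flow merges synonyms in polynomial time (theorem 1). On an arbitrary corpus and from an arbitrary initialization, the distance between two embeddings is controlled by the noise, the training loss, and the cost of exchanging the two words (theorem 2).
2. **Generalization requires collapse.** At a minimizer, the loss on paraphrases of the training set is at least a multiple of the squared distance between synonyms. This holds at every sample size (theorem 3).
3. **Normalization removes the effect of word frequency.** Plain weight decay prevents exact collapse of synonyms with different frequencies. Batch normalization restores it for concepts that do not repeat within a sentence (theorem 4).

### 1.1 Related works

The closest work is [10], whose data model we use. Other results on the embeddings of similar words concern particular networks or particular parts of training. They cover one-layer transformers on topic models [11], one gradient step [3] or layerwise training [15] on the random hierarchy model, and expansions of the gradient around the initialization [6, 20]. Wang [19] treats the *output* embeddings of a softmax head, at the population level and under a curvature condition. There the embedding is the parameter of an exponential family, so the predictions determine it. Input embeddings of a nonlinear network are not determined by its predictions.

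*Neural collapse* [14] concerns the last layer. It has been proved for wide networks that end in linear layers [8], and for global minimizers of very deep residual networks and transformers [18]. Our proof of theorem 4 starts from an exchange argument used by Súkeník, Lampert and Mondelli [17] for deep unconstrained features.

Several other ideas are borrowed. The interplay of parameter symmetries and weight decay is studied in [9, 21]. The fact that a slowly mixing dynamics still equilibrates locally comes from [2, 4, 12]. Bounding the generalization gap by the free energy is due to Harel et al. [5]. Our integration by parts along a symmetry is a form of the classical Bogoliubov inequality [13]. Frequency-weighted penalties were advocated for matrix completion in [16]. To our knowledge, the link between the shift symmetry and collapse is new, as are the resulting guarantees.

### 1.2 Limitations

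Theorems 1 and 2 concern continuous-time dynamics and smooth bounded losses. They do not show that a network manages to fit its data: theorem 1 starts from a fit, and theorem 2 has the training loss in its bound. The constants in theorem 1 are independent of the vocabulary, but they grow like an iterated exponential in the inverse accuracy. That theorem counts pairs of words uniformly, so it says nothing about the few most frequent words.

We do not describe the geometry *between* concepts, which [10] determines for its linear model. That model has no bias, so our theorems do not contain those of [10]. Finally, our normalization results concern batch normalization and not LayerNorm.

## 2 A tale of two wells

This section is informal. Take one concept with $n$ equally frequent words, and one-dimensional embeddings $w_a$. The network receives $e_a=w_a+\theta_0$, where $\theta_0$ is a bias. Suppose it recognizes the concept equally well at $e=1$ and at $e=-1$, but not in between. The loss of each word then has two wells.

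### 2.1 The independent case

Let each sentence consist of one word. For small weight decay $\lambda$, every way of dividing the words between the wells gives a local minimizer. Gradient descent without noise therefore does not produce collapse. Noise lets words hop between the wells. Without the bias they hop independently, and half of them end up in each well.

Now use the bias. Put a fraction $(1+u)/2$ of the words at $e=1$ and the others at $e=-1$. The best choice of $\theta_0$ gives the penalty
$$\min_{\theta_0}\frac\lambda2\Big(\sum_a(e_a-\theta_0)^2+\theta_0^2\Big)=\frac{\lambda n}{2}\Big(1-\frac{n}{n+1}u^2\Big).$$
This is *concave* in $u$. The bias moves toward the more populated well, which makes that well cheaper, which attracts more words. The even split is unstable, and words can leave it one at a time.

### 2.2 The interacting case

In sentences of $L\ge2$ independent words, the loss can resist this instability. Let $t_i$ be the $i$-th input clipped to $[-1,1]$, and consider the loss
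$$\ell=\frac c2\Big[\prod_{i=1}^L(1+t_i)+\prod_{i=1}^L(1-t_i)\Big]+\frac{\lambda n}{L}\sum_{i=1}^L(1-t_i^2).\tag{1}$$
The risk of the split $u$ is about $c+cL(L-1)u^2/2$. The even split is therefore stable when $cL(L-1)>\lambda n$.

This stability has a price, because $c$ is also the risk of the even split. We will see that the price is unavoidable. A nonnegative loss can hold synonyms apart only by being large itself.

## 3 Theory

We first fix the setting and then state the results. All proofs are in the appendix.

**Notation.** The vocabulary $\mathcal V$ has $n$ words. An example is a sentence $x\in\mathcal V^L$ with a label $y$ from a finite set. We write $a\in x$ when the word $a$ occurs in $x$. A *corpus* $\mathcal D$ is any probability distribution on examples, such as the empirical distribution of a training set.

An *architecture* is a function $\ell(e_1,\dots,e_L;\theta,y)\ge0$. It gives the loss incurred on label $y$ by a network with inputs $e_i\in\mathbb R^d$ and weights $\theta\in\mathbb R^{d_\theta}$. The network $h$ feeds it the embeddings $w_a\in\mathbb R^d$, which form the columns of $W$. With $X=(W,\theta)$ and Euclidean norms, its risk and regularized risk are
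$$R(X)=\mathbb E_{\mathcal D}\,\ell(w_{x_1},\dots,w_{x_L};\theta,y),\qquad R_\lambda(X)=R(X)+\frac\lambda2\|X\|^2.$$

**The data model.** As in [10], the vocabulary consists of $n_c$ concepts with $s$ words each, and $(\alpha,\beta)$ is the $\beta$-th word of concept $\alpha$. Words of the same concept are *synonyms*. We draw a sequence of concepts $z$ and a label $y$ from an arbitrary joint law. We then set $x_i=(z_i,\beta_i)$, where the $\beta_i$ are drawn independently from a law $\mu$. We assume $\mu_*=\min_\beta\mu_\beta>0$, and write $R_{\rm test}$ for the risk under this distribution.

**Noisy gradient flow.** At temperature $\tau>0$, all the weights follow
$$dX_t=-\nabla R_\lambda(X_t)\,dt+\sqrt{2\tau}\,dB_t.\tag{2}$$
A *run of horizon $T$* follows (2) for an independent time drawn uniformly from $[0,T]$. Let $\sigma^2=\tau/\lambda$ and $\gamma=N(0,\sigma^2I)$. The *free energy* of a law $\rho$ on the weights is
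$$\mathcal F(\rho)=\mathbb E_\rho R/\tau+\mathrm{KL}(\rho\,\|\,\gamma).$$

**Definition 1 (Terminal Phase).** Given $0<\sigma\le1/4$ and $T>0$, set
$$J=\lceil\sigma^{-2}\rceil,\qquad\lambda_j=2^{j-J}\mu_*,\qquad\tau_j=\sigma^2\lambda_j\qquad(1\le j\le J).$$
Work in the coordinates $X=(W,\sqrt n\,\theta)$, which put the table and the rest of the network on the same scale. Let $f_a$ be the fraction of training sentences that contain $a$.

1. Add independent centered uniform noise to every coordinate. Use an interval of length $\tau_1/(\mu_*+f_a)$ for the coordinates of $w_a$, and of length $\tau_1$ for the others.
2. Draw $j^*$ uniformly from $\{1,\dots,J\}$. For $j=1,\dots,j^*$ in turn, perform a run of horizon $T$ on the training set with parameters $(\lambda_j,\tau_j)$.

This is a warm-up of the weight decay and the noise. It uses no information about the task beyond the training set and the number $\mu_*$.

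**Normalization.** The network $h^*$ applies batch normalization [7] to the embeddings. Given a positive probability vector $\omega$ of word frequencies, it feeds the architecture
$$e_a=g\odot\frac{w_a-\mathrm{mean}_\omega(w)}{\mathrm{sd}_\omega(w)}+\theta_0,$$
computed coordinatewise with $0/0=0$. Its regularized risk is $R+\frac\lambda2(\|g\|^2+\|\theta\|^2)$. In the data model, $\omega$ is proportional to $\mu$ on each concept. To treat both networks together, we set $e_a=w_a$ and $\omega_a=1/n$ for the network $h$.

**Definition 2 (Spread and Paraphrase Risk).** Fix a partition of $\mathcal V$ into concepts. Independently for each word $a$, draw $\psi(a)$ from $\omega$ conditioned on the concept of $a$. Set
$$\Delta=\sum_a\omega_a\,\mathbb E\|e_a-e_{\psi(a)}\|,\qquad R_{\rm par}=\mathbb E_\psi\mathbb E_{\mathcal D}\,\ell(e_{\psi(x_1)},\dots,e_{\psi(x_L)};\theta,y).$$

### 3.1 Proving collapse

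We make one structural assumption on the architecture.

**Assumption 1 (Input Bias).** There is a matrix $A$ with $\|A\|_{\rm op}^2\le\kappa$ such that, for all $v\in\mathbb R^d$,
$$\ell(e_1+v,\dots,e_L+v;\theta-Av,y)=\ell(e_1,\dots,e_L;\theta,y).$$

Learned additive positional embeddings satisfy this with $\kappa=L$. Any other architecture satisfies it with $\kappa=1$ once a bias is added to its inputs. For the dynamics we also need a regularity assumption.

**Assumption 2 (Bounded Loss).** The function $\ell$ is $C^\infty$ and takes values in $[0,1]$.

No bound on its derivatives is required. A transformer with smooth activations and a smoothly clipped loss is an example. Our main result is the following.

**Theorem 1 (Collapse in Polynomial Time).** *Fix an architecture satisfying assumptions 1 and 2, a number of concepts $n_c$, and $M\ge1$. There is a constant $C_0$ such that, for every $\varepsilon\in(0,1)$, there are $\sigma$ and $C$ with the following property.*

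*Consider any data model with $s\ge C$ and*
$$\frac1s\sum_{\beta=1}^s\log\frac{\mu_\beta}{\mu_*}\le M.\tag{3}$$
*Draw $N\ge C/\mu_*$ independent training examples. Choose, in any way, weights with zero training loss, $\|\theta\|\le M$ and $\max_a\|w_a\|\le M$. Apply the terminal phase with $T=Cn^4/\mu_*$. Then, over the training set and the training noise:*

1. *A uniformly random pair of distinct synonyms satisfies $\mathbb P(\|w_a-w_b\|>\varepsilon)\le\varepsilon$.*
2. *The test risk satisfies $\mathbb E R_{\rm test}\le\varepsilon s\mu_*\le\varepsilon$.*
3. *The weights satisfy $\mathbb E\big[\|W\|^2/n+\|\theta\|^2\big]\le C_0$.*

Condition (3) holds for every power law $\mu_\beta\propto\beta^{-p}$ with $0\le p\le M$, since $s^s/s!\le e^s$. The sample size is $O(n)$ for uniform frequencies and $O(n\log n)$ under Zipf's law. With $o(1/\mu_*)$ examples, most words would never be seen.

Conclusions 2 and 3 exclude trivial forms of collapse. The factor $s\mu_*$ makes the loss small even on the scale of the rare words. The bound $C_0$ does not depend on $\varepsilon$, so the network does not merely shrink its embeddings and enlarge its other weights.

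Theorem 1 follows from an inequality that needs no data model and no special initialization. Let $X^{ab}$ denote $X$ with $w_a$ and $w_b$ exchanged. For a set $S$ of words, let
$$q_1=\max_{a\in S}\mathcal D(a\in x),\qquad q_2=\max_{a\ne b\in S}\mathcal D(a\in x\text{ and }b\in x).$$

**Theorem 2 (Collapse Inequality).** *Let assumptions 1 and 2 hold. Take any corpus and any set $S$ of $m\ge2$ words with $q_2\le\tau/4$. Let $0<\delta\le1$, and let $X$ be the result of a run from an initial law $\rho_0$, with horizon*
$$T\ge\frac{9m^2e^{4q_1/\tau}\mathcal F(\rho_0)}{\lambda\delta^2}.\tag{4}$$
*Let $(a,b)$ be a random pair of distinct words of $S$, independent of $X$, with $a$ uniform on $S$. Define*
$$\varrho^2=d\,\frac{n+\kappa}{m}\left(\frac\tau\lambda+\frac{L(L-1)\,\mathbb ER(X)}{\lambda m}\right),\qquad\Gamma=\max\big\{0,\ \mathbb E[R(X^{ab})-R(X)]\big\}.$$
*Then, for all $r>0$ and $k\ge1$,*
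$$\mathbb P(\|w_a-w_b\|>r)\le20\,e^k\,\frac\varrho r+\frac{2\Gamma}{k\tau}+\delta.\tag{5}$$

The quantity $\Gamma$ measures how different the roles of the two words are. It is at most the average total variation distance between the corpus and the corpus with $a$ and $b$ exchanged. For interchangeable words it vanishes, and their distance is of order at most $\varrho$.

To see the scales, take $S=\mathcal V$, $\kappa\le n$, $q_1=O(1/n)$, $q_2=o(1/n)$, $\tau\asymp1/n$ and $\rho_0=\gamma$. A horizon of order $n^3/(\lambda\delta^2)$ then suffices, and
$$\frac{\varrho^2}{\mathbb E\|W\|^2/n}\le2d\,\frac{n\tau+L^2\,\mathbb ER}{\lambda\,\mathbb E\|W\|^2}.$$
Synonyms are thus close, relative to the size of an embedding, once the noise and the loss are small compared with the penalty on the table.

In theorem 2, $L$ can be replaced by the largest number of words of $S$ in one sentence. If that number is one, the loss term disappears and collapse holds whether or not training succeeds. This covers tables of user or item embeddings, as well as unconstrained features followed by an arbitrary head with an input bias.

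We now turn to minimizers. Assumption 2 is no longer needed, so ReLU networks and the cross entropy loss are included.

**Theorem 3 (Generalization Requires Collapse).** *Take any corpus. Consider either $h$ under assumption 1, with $\Lambda=\lambda n^2/(n+\kappa)$, or $h^*$ with any architecture, with $\Lambda=\lambda$. If the regularized risk is within $\varepsilon_{\rm opt}$ of its infimum, then*
$$\Delta^2\le\frac{20\,d\,L^2}{\Lambda}\,\big(R_{\rm par}+\varepsilon_{\rm opt}\big).$$

Suppose the corpus is a training set from the data model, and no training sentence repeats a word. For $h^*$, a paraphrase is then a fresh sample with the same concept sequence and label. So $R_{\rm par}$ is a test loss, whatever the frequencies and however few the samples per class. For $h$ this is true when $\mu$ is uniform. Under Zipf's law, the hypothesis for $h$ is stronger, since it asks for a small loss on sentences made of rare words.

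**Corollary 1.** *Let $\ell$ be continuous and satisfy assumption 1. Let $R$ be the true risk of a fixed data model, and suppose some weights have $R=0$. Then the global minimizers of $R_\lambda$ satisfy $\Delta\to0$ as $\lambda\to0$.*

The loss term in theorem 3, including the factor $L^2$, cannot be improved by more than a constant when $d=1$.

**Proposition 1.** *Take the example (1) with $n$ even and $c=2\lambda n/(L(L-1))$. Every global minimizer has half of the words at $1$ and half at $-1$. Hence $\Delta=1$, while $L^2R_{\rm par}/\Lambda\to2L/(L-1)$ as $n\to\infty$.*

This example relies on a concept occurring several times in one sentence. Without such repetition, collapse is exact at every value of the weight decay.

**Theorem 4 (Exact Collapse).** *Consider the true risk of the data model, with any $\lambda>0$. Let $\alpha$ be a concept that never occurs twice in a sentence.*

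1. *If $\mu$ is uniform and assumption 1 holds, every global minimizer for $h$ gives the same embedding to all words of $\alpha$.*
2. *If $\ell$ is differentiable, no critical point for $h$ gives the same nonzero embedding to two synonyms with different values of $\mu_\beta$.*
3. *For every $\mu$ and every architecture, every global minimizer for $h^*$ gives the same representation $e_a$ to all words of $\alpha$.*

These three statements parallel the three regimes that [10] found for a linear classifier.

---

# Appendix

Section A shows that a run brings small groups of weights close to equilibrium, even if the whole network is far from it. Section B is the core of the argument. It shows that, given the other weights, a typical embedding has essentially one place to be. Section C shows that this place is the same for words with similar roles, which proves theorem 2. Theorem 1 is deduced in section D. The results on minimizers are proved in section E, which can be read independently.

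## A Preliminaries and notations

### A.1 Standard inequalities

Let $\pi\propto e^{-R/\tau}\gamma$ be the invariant law of (2). Since $R\ge0$, the divergence $\mathrm{KL}(\rho\|\pi)$ equals $\mathcal F(\rho)$ minus a nonnegative constant. Write $I(\rho\|\nu)=\mathbb E_\rho\|\nabla\log(d\rho/d\nu)\|^2$. We use four standard facts (see [1], chapters 3 and 5).

- **Entropy inequality.** $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\nu)+\log\mathbb E_\nu e^f$.
- **Pinsker's inequality.** $|\mathbb E_\rho f-\mathbb E_\nu f|\le\|f\|_\infty\sqrt{2\,\mathrm{KL}(\rho\|\nu)}$.
- **Gross and Holley–Stroock.** If $\nu\propto e^{-V}N(0,\sigma^2I)$ and $\sup V-\inf V\le K$, then $\mathrm{KL}(\rho\|\nu)\le\frac12\sigma^2e^KI(\rho\|\nu)$.
- **Entropy dissipation.** The diffusion (2) has smooth drift and is reversible with respect to a probability measure, so it does not explode. Its laws satisfy $\mathrm{KL}(\rho_t\|\pi)+\tau\int_0^tI(\rho_u\|\pi)\,du\le\mathrm{KL}(\rho_0\|\pi)$.

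By the last fact and the convexity of $\mathcal F$, a run does not increase the free energy.

### A.2 Local equilibrium

For a linear subspace $H$ of weight space, let $\mathbb E_H$ denote conditional expectation *under $\pi$*, given the component of $X$ orthogonal to $H$. In sections A to C, a plain $\mathbb E$ refers to the result of the run.

**Lemma A.** *Suppose $R/\tau$ oscillates by at most $K$ on every translate of $H$. Then every bounded $f$ satisfies*
$$\big|\mathbb Ef-\mathbb E\,\mathbb E_Hf\big|\le\|f\|_\infty\sqrt{e^K\mathcal F(\rho_0)/(\lambda T)}.$$

*Proof.* On each translate of $H$, the conditional law of $\pi$ is a bounded perturbation of $N(0,\sigma^2I_H)$. Apply the Holley–Stroock bound to the conditional law of $\rho_t$, and average over translates. The gradient along $H$ is no longer than the full gradient, so the average conditional divergence is at most $\frac12\sigma^2e^KI(\rho_t\|\pi)$. The inequalities of Pinsker and Jensen give
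$$\big|\mathbb E_{\rho_t}[f-\mathbb E_Hf]\big|\le\|f\|_\infty\sqrt{\sigma^2e^KI(\rho_t\|\pi)}.$$
The average of $I(\rho_t\|\pi)$ over $[0,T]$ is at most $\mathcal F(\rho_0)/(\tau T)$. Apply Jensen's inequality again and use $\sigma^2/\tau=1/\lambda$. ∎

Until the end of section C we assume the hypotheses of theorem 2. Set $\chi=q_1/\tau$. By (4),
$$\eta:=e^\chi\sqrt{\mathcal F(\rho_0)/(\lambda T)}\le\frac{\delta e^{-\chi}}{3m}.\tag{6}$$
Fix a unit vector $v\in\mathbb R^d$, and define the *shift direction*
$$D=(v,\dots,v;-Av),\qquad\|D\|^2\le n+\kappa.$$
By assumption 1, $R$ is constant along $D$. We apply lemma A to three kinds of subspace.

| Subspace | Notation | $K$ | Error in lemma A |
|---|---|---|---|
| The line spanned by $D$ | $\mathbb E_D$ | $0$ | $e^{-\chi}\eta\Vert f\Vert_\infty$ |
| The coordinates of $w_a$, for $a\in S$ | $\mathbb E_a$ | $\chi$ | $e^{-\chi/2}\eta\Vert f\Vert_\infty$ |
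| The coordinates of $w_a,w_b$, for $a,b\in S$ | $\mathbb E_{ab}$ | $2\chi$ | $\eta\Vert f\Vert_\infty$ |

### A.3 The conditional laws of one and two words

Let $\nu_a$ be the conditional law of $w_a$ under $\pi$, given all the other weights. Its density with respect to $N(0,\sigma^2I)$ is at most $e^\chi$.

For $a\neq b$ in $S$, fix all weights except $(w_a,w_b)$. Sorting sentences according to which of the two words they contain gives
$$R=R_\emptyset+R_a(w_a)+R_b(w_b)+R_{ab}(w_a,w_b).$$
Set $U_{ab}=R_{ab}/\tau$. A sentence contains at most $L(L-1)$ ordered pairs of distinct words, and the loss is nonnegative. Hence
$$0\le U_{ab}\le\frac14,\qquad\sum_{a\ne b\in S}U_{ab}\le L(L-1)\,\frac R\tau.\tag{7}$$
This is the only place where $L$ enters the proof of theorem 2.

Define the probability measures $p_a\propto e^{-R_a/\tau}N(0,\sigma^2I)$ and $p_b\propto e^{-R_b/\tau}N(0,\sigma^2I)$. The conditional law of $(w_a,w_b)$ under $\pi$ is then
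$$\nu\propto e^{-U_{ab}}\,p_a\otimes p_b.\tag{8}$$

## B Each embedding is pinned by the other weights

**Proposition A.** *Let $Q_a=\iint\|w-\tilde w\|\,\nu_a(dw)\,\nu_a(d\tilde w)$. Then*
$$\frac1m\sum_{a\in S}\mathbb EQ_a\le4.4\,\varrho.$$

To prove this, we introduce
$$\xi_a(X)=\int\mathrm{sign}\langle v,w_a-\tilde w\rangle\,\nu_a(d\tilde w),\qquad G_a(X)=\iint|\langle v,w-\tilde w\rangle|\,\nu_a(dw)\,\nu_a(d\tilde w).$$
So $\xi_a$ is the centered rank of $w_a$ within its own conditional law. It satisfies $|\xi_a|\le1$ and $\mathbb E_a\xi_a=0$.

The next two lemmas show that the ranks respond strongly to a shift when the laws $\nu_a$ are spread out, and that their correlations are controlled by the loss. A dot denotes the derivative along $D$.

**Lemma B.** *We have $\mathbb E_a\dot\xi_a=G_a/(2\sigma^2)$ and $|\dot\xi_a|\le e^{\chi/2}/\sigma$.*

*Proof.* Move from $X$ to $X+tD$, and write a candidate value of the $a$-th embedding as $\tilde w+tv$. By assumption 1, the risk is the same function of $\tilde w$ as before. The Gaussian factor becomes $\exp(-\|\tilde w+tv\|^2/2\sigma^2)$. With $u=\langle v,w_a\rangle$ and $\tilde u=\langle v,\tilde w\rangle$, we obtain
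$$\xi_a(X+tD)=\frac{\int\mathrm{sign}(u-\tilde u)\,e^{-t\tilde u/\sigma^2}\,\nu_a(d\tilde w)}{\int e^{-t\tilde u/\sigma^2}\,\nu_a(d\tilde w)}.$$
Therefore
$$\dot\xi_a=-\sigma^{-2}\,\mathrm{Cov}_{\tilde w\sim\nu_a}\big(\mathrm{sign}(u-\tilde u),\tilde u\big).$$
The bound follows from $\int\tilde u^2\,d\nu_a\le e^\chi\sigma^2$.

Under $\mathbb E_a$, the variables $u$ and $\tilde u$ are independent with the same law. So $\mathrm{sign}(u-\tilde u)$ has mean zero, and $-\tilde u\,\mathrm{sign}(u-\tilde u)$ has the same mean as $\frac12|u-\tilde u|$. This gives the identity. ∎

**Lemma C.** *For $a\ne b$ in $S$, we have $\mathbb E_{ab}[\xi_a\xi_b]\le2\,\mathbb E_{ab}U_{ab}$.*

*Proof.* We work under the law (8). Let $\zeta_a(w_a)$ and $\zeta_b(w_b)$ be defined like $\xi_a$ and $\xi_b$, with $p_a$ and $p_b$ in place of $\nu_a$ and $\nu_b$.

The variable $\xi_a$ has mean zero given $w_b$, so $\mathbb E_{ab}[\xi_a\zeta_b]=0$. Likewise $\mathbb E_{ab}[\zeta_a\xi_b]=0$. Hence
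$$\mathbb E_{ab}[\xi_a\xi_b]=\mathbb E_{ab}[(\xi_a-\zeta_a)(\xi_b-\zeta_b)]-\mathbb E_{ab}[\zeta_a\zeta_b].\tag{9}$$
Put $Y=e^{U_{ab}}-1$. By (7), $0\le Y\le0.29$ and $Y\le1.14\,U_{ab}$.

The product $\zeta_a\zeta_b$ has mean zero under $p_a\otimes p_b$, which is proportional to $(1+Y)\nu$. Therefore
$$-\mathbb E_{ab}[\zeta_a\zeta_b]=\mathbb E_{ab}[\zeta_a\zeta_bY]\le\mathbb E_{ab}Y.$$

Next, $dp_a/d\nu_a=(1+Y)/(1+\mathbb E_aY)$. It follows that
$$|\xi_a-\zeta_a|\le\mathbb E_a|Y-\mathbb E_aY|\le\min\{2\,\mathbb E_aY,\ 0.29\},$$
and the same holds for $b$. The first term in (9) is thus at most $0.58\,\mathbb E_{ab}Y$. We conclude because $1.58\times1.14<2$. ∎

*Proof of proposition A.* Let $\Xi=\sum_{a\in S}\xi_a$. The risk is constant on every line in direction $D$. On such a line, the coefficient of $D$ therefore has conditional law $N(0,\sigma^2/\|D\|^2)$ under $\pi$. Gaussian integration by parts and the Cauchy–Schwarz inequality give
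$$\mathbb E_D\dot\Xi\le\frac{\sqrt{n+\kappa}}{\sigma}\,\big(\mathbb E_D\Xi^2\big)^{1/2}.$$
Now use lemma B. Apply lemma A once to each $\dot\xi_a$ with $\mathbb E_a$, and once to $\dot\Xi$ with $\mathbb E_D$. This yields
$$\sum_{a\in S}\frac{\mathbb EG_a}{2\sigma^2}\le\frac{\sqrt{n+\kappa}}{\sigma}\,\big(\mathbb E\,\mathbb E_D\Xi^2\big)^{1/2}+\frac{2m\eta}{\sigma}.\tag{10}$$

For $a\ne b$, lemmas A and C give
$$\mathbb E[\xi_a\xi_b]\le\eta+2\,\mathbb E\,\mathbb E_{ab}U_{ab}\le\tfrac32\eta+2\,\mathbb EU_{ab}.$$
Lemma A also gives $\mathbb E\,\mathbb E_D\Xi^2\le\mathbb E\,\Xi^2+m^2\eta$. Using (6) and (7), we get
$$\mathbb E\,\mathbb E_D\Xi^2\le m+\tfrac52m^2\eta+2L(L-1)\frac{\mathbb ER}{\tau}\le2m+2L(L-1)\frac{\mathbb ER}{\tau}.$$
Insert this in (10). Since $\eta\le1/6$ and $\sigma\le\varrho/\sqrt d$,
$$\frac1m\sum_{a\in S}\mathbb EG_a\le\frac{2\sqrt2\,\varrho}{\sqrt d}+4\sigma\eta\le\frac{3.5\,\varrho}{\sqrt d}.$$

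This holds for every unit vector $v$. For $v$ uniform on the sphere, comparison with a standard Gaussian vector gives
$$\|w\|\le1.254\sqrt d\;\mathbb E_v|\langle v,w\rangle|\qquad\text{for all }w\in\mathbb R^d.\tag{11}$$
Averaging over $v$ finishes the proof. ∎

## C Proof of theorem 2

Fix the pair $(a,b)$ and the weights $X$. Let $\nu$ be the law (8), with marginals $\nu^1$ and $\nu^2$. The marginal $\nu^1$ and all the conditional laws $\nu(\cdot\mid w_b)$ have densities between $e^{-1/4}$ and $e^{1/4}$ with respect to $p_a$. Since $\nu_a$ is one of these conditional laws,
$$\nu\le e^{1/2}\,\nu^1\otimes\nu^2,\qquad\nu^1\le e^{1/2}\,\nu_a.\tag{12}$$

Let $\nu'$ be the image of $\nu$ under the exchange of its two coordinates, and set $g_{ab}(X)=R(X^{ab})-R(X)$. The Gaussian factor in $\nu$ is invariant under this exchange. Passing to second marginals does not increase the divergence, so
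$$\mathrm{KL}(\nu^2\|\nu^1)\le\mathrm{KL}(\nu\|\nu')=\mathbb E_{ab}\,g_{ab}/\tau.$$

Let $F=\{(w,w'):\|w-w'\|>r\}$. The entropy inequality, applied to $k\mathbf 1_F$, gives
$$(\nu^1\otimes\nu^2)(F)\le\frac{\mathrm{KL}(\nu^2\|\nu^1)}{k}+e^k\,(\nu^1\otimes\nu^1)(F).$$
Combining this with (12) and Markov's inequality, we find
$$\mathbb E_{ab}\mathbf 1_F=\nu(F)\le\frac{2\,\mathbb E_{ab}\,g_{ab}}{k\tau}+e^{3/2}e^k\,\frac{Q_a}{r}.$$

Take the expectation over $X$ and over the pair. Lemma A removes $\mathbb E_{ab}$ on the left at a cost $\eta$. Since $|g_{ab}|\le2q_1$, it removes it on the right at a cost of at most $4\chi\eta$. Proposition A then gives
$$\mathbb P(\|w_a-w_b\|>r)\le\frac{2\Gamma}{k\tau}+4.4\,e^{3/2}e^k\,\frac\varrho r+(1+4\chi)\eta.$$
Finally, $4.4\,e^{3/2}<20$, and $(1+4\chi)\eta\le\delta$ by (6). ∎

## D Proof of theorem 1

We must show that, at the random stage $j^*$, the quantity $\varrho$ is small and $\Gamma/\tau$ is bounded.

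In this section $R$ is the training risk. Given the training set, $\rho_0$ is the law of the weights after the initial perturbation, and $\rho_j$ is their law after $j$ runs. The Gaussian $\gamma$ is the same at every stage. We write $\mathcal F_j$ for the free energy at temperature $\tau_j$, and set $F_0=\mathcal F_1(\rho_0)$. In the coordinates $(W,\sqrt n\,\theta)$, assumption 1 holds with $n\kappa$ in place of $\kappa$.

Constants $C_1,C_2,\dots$ depend only on the architecture, $n_c$ and $M$. Constants written $C'$ may also depend on $\sigma$ and $\varepsilon$. We take the constant $C$ of the theorem large enough that
$$N\tau_1\ge J\ge16.\tag{13}$$

### D.1 The training loss is small at most stages

**Lemma D.** *We have $\mathbb EF_0\le C_1nJ$ and $\mathbb E[R/\tau_{j^*}]\le2C_1n$. Moreover, $\mathcal F_j(\rho_{j-1})\le F_0$ and $\mathrm{KL}(\rho_j\|\gamma)\le F_0$ for every $j\geq 1$.*

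*Proof.* The perturbed embeddings and the perturbed $\theta$ lie in a fixed compact set, on which $\ell$ is Lipschitz. The training loss is zero before the perturbation. Afterwards it is at most a constant times
$$\sum_a\frac{f_a\tau_1}{\mu_*+f_a}+\tau_1\le(n+1)\tau_1.$$
So $\mathbb E_{\rho_0}R/\tau_1=O(n)$.

If $l_i$ is the length of the interval used for coordinate $i$, then
$$\mathrm{KL}(\rho_0\|\gamma)\le\sum_i\log\frac{3\sigma}{l_i}+\frac{\mathbb E_{\rho_0}\|X\|^2}{2\sigma^2}.$$
The last term is $O(nJ)$. For a coordinate of the word $a=(\alpha,\beta)$, the logarithm equals $\log(1+f_a/\mu_*)+O(J)$. Since $\mathbb Ef_a\le L\mu_\beta$, Jensen's inequality and (3) bound the expected sum of these terms by $O(nJ)$.

Each of the other $d_\theta$ coordinates contributes $\log(1/\mu_*)+O(J)$. Some $\mu_\beta$ is at least $1/s$, so (3) gives $\log(1/\mu_*)\le Ms+\log s$. This proves $\mathbb EF_0\le C_1nJ$.

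A run does not increase the free energy. Doubling the temperature decreases it by an explicit amount:
$$\mathcal F_j(\rho_j)\le\mathcal F_j(\rho_{j-1}),\qquad\mathcal F_{j+1}(\rho_j)=\mathcal F_j(\rho_j)-\frac{\mathbb E_{\rho_j}R}{2\tau_j},$$
where $\tau_{J+1}=2\tau_J$. All these free energies are therefore at most $F_0$. They are also nonnegative, so
$$\sum_{j=1}^J\frac{\mathbb E_{\rho_j}R}{\tau_j}\le2F_0.$$
Divide by $J$ and take the expectation. ∎

Apply the entropy inequality to $\|X\|^2/(4\sigma^2)$, with reference measure $\gamma$. It gives
$$\mathbb E\|X\|^2\le4\sigma^2(C_1nJ+nd+d_\theta).$$
Since $\sigma^2J\le2$, this proves conclusion 3.

### D.2 Passing between the training set and the distribution

**Lemma E.** *Let $\phi(X;x,y)\in[0,1]$. Let $\hat\phi(X)$ be its average over the training set, and $\bar\phi(X)$ its average under the data model. At every stage $j$,*
$$\mathbb E\hat\phi\le2\,\mathbb E\bar\phi+C_1n\tau_1,\qquad\mathbb E\bar\phi\le2\,\mathbb E\hat\phi+2C_1n\tau_1.$$

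*Proof.* On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. For fixed $X$, both $e^{N(\hat\phi-2\bar\phi)}$ and $e^{N(\bar\phi/2-\hat\phi)}$ thus have expectation at most $1$ over the training set.

Apply the entropy inequality to $\rho_j$ and $\gamma$. Then average over the training set, using Jensen's inequality and the fact that $\gamma$ does not depend on it. Both $\mathbb E[\hat\phi-2\bar\phi]$ and $\mathbb E[\bar\phi/2-\hat\phi]$ are at most $\mathbb EF_0/N$. By lemma D and (13), this is at most $C_1n\tau_1$. ∎

Take $\phi$ to be the loss, divide by $\tau_j\ge\tau_1$, and average over $j$. We get
$$\mathbb E[R_{\rm test}/\tau_{j^*}]\le6C_1n.\tag{14}$$
As $\tau_{j^*}\le\sigma^2\mu_*$ and $n=n_cs$, conclusion 2 holds for small $\sigma$.

### D.3 The cost of exchanging two synonyms

Set $B=e^{8M/\varepsilon}$, and let $S$ consist of the words with $\mu_\beta\le B\mu_*$. By (3), at most a fraction $\varepsilon/8$ of the words lie outside $S$. In particular $m\ge n/2$.

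A uniformly random pair of distinct synonyms lies in $S$ except with probability at most $\varepsilon/4$. From now on we condition on this event. Every concept has the same number of words in $S$, so $a$ and $b$ are each uniform on $S$.

Write $\ell(X;x,y)$ for the loss on one example, and define
$$\phi(X;x,y)=\frac m{2L}\,\mathbb E_{(a,b)}\big[\mathbf 1\{a\in x\text{ or }b\in x\}\,\ell(X^{ab};x,y)\big].$$
Here the expectation is over the random pair only. The indicator has probability at most $2L/m$, so $\phi\in[0,1]$.

Sentences that contain neither word are unaffected by the exchange, and the loss is nonnegative. Hence the quantity $\Gamma$ of theorem 2 at stage $j$ satisfies
$$\Gamma_j\le\frac{2L}{m}\,\mathbb E_{\rho_j}\hat\phi.$$

Exchanging the two embeddings has the same effect as exchanging the two words in $x$. The latter is an involution on examples. It preserves the indicator, and it changes the probability of an example by a factor of at most $B^L$. Therefore $\bar\phi\le B^LR_{\rm test}$. Lemma E and (14) now give
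$$\mathbb E[\Gamma_{j^*}/\tau_{j^*}]\le C_2B^L.\tag{15}$$
For the quantity $\varrho$ of theorem 2, lemma D gives
$$\mathbb E\varrho_{j^*}^2=d\,\frac{n(1+\kappa)}{m}\,\sigma^2\Big(1+\frac{L(L-1)}m\,\mathbb E[R/\tau_{j^*}]\Big)\le C_3^2\sigma^2.\tag{16}$$

### D.4 Proof of collapse

It remains to check the hypotheses of theorem 2 for a typical training set.

*Pairs of words.* Two given words of $S$ occur together with probability $q\le L^2B^2\mu_*^2\le L^2B^2\mu_*/s$. A binomial count with parameters $(N,q)$ exceeds $t$ with probability at most $(eNq/t)^t$. Take $t=N\tau_1/4$, which is at least $4$ by (13). Then $eNq/t\le C'/s$. For large $s$, a union bound shows that $q_2\le\tau_1/4$ except with probability $n^2(C'/s)^4$.

*Single words.* A given word of $S$ occurs with probability $q\le LB\mu_*$. Its count $Z$ satisfies $\mathbb Ee^Z\le e^{2Nq}$. By Markov's inequality and a union bound, except with probability $1/n$,
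$$q_1\le2LB\mu_*+\frac{2\log n}{N}.$$
With (13), this gives $e^{4q_1/\tau_1}\le C'n$.

*Free energy.* By lemma D, $F_0\le C_1nJ/\sigma$ except with probability $\sigma$.

For large $s$, all three events hold except with probability $2\sigma$. When they hold, we have $q_2\le\tau_j/4$ at every stage. The right side of (4), with $\delta=\sigma$, is then at most $C'n^4/\mu_*$ at every stage.

So theorem 2 applies to each run, conditionally on the training set, once $C$ is large. Take $r=\varepsilon$, and average using (15) and (16). Adding the probability that the pair is not in $S$, we obtain
$$\mathbb P(\|w_a-w_b\|>\varepsilon)\le\frac\varepsilon4+3\sigma+\frac{20\,C_3e^k\sigma}{\varepsilon}+\frac{2C_2B^L}{k}.$$
First choose $k$ so that the last term is at most $\varepsilon/4$. Then choose $\sigma$ so that the two middle terms sum to at most $\varepsilon/2$ and conclusion 2 holds. Finally choose $C$. ∎

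## E Proofs of theorems 3 and 4

For $h^*$, write $\bar e=\sum_a\omega_ae_a$ and $\mathrm{Var}(e)=\sum_a\omega_a\|e_a-\bar e\|^2$. We always have $\mathrm{Var}(e)\le\|g\|^2$. Every table $e$ can be realized with equality, by taking $w=e$, $g=\mathrm{sd}_\omega(e)$ and $\theta_0=\bar e$. We may therefore regard $h^*$ as having a free table $e$, with penalty $\frac\lambda2\mathrm{Var}(e)$.

### E.1 Proof of theorem 3

We compare the given weights with two random competitors, in which every word copies the embedding of a synonym.

Fix a unit vector $v$, and define
$$\xi_a=\mathbb E\,\mathrm{sign}\langle v,e_a-e_{\psi(a)}\rangle,\qquad\Delta_v=\sum_a\omega_a\,\mathbb E|\langle v,e_a-e_{\psi(a)}\rangle|.$$
When $a$ is drawn from $\omega$, the pair $(a,\psi(a))$ is exchangeable. So $\xi$ has $\omega$-mean zero on each concept, and $\sum_a\omega_a\xi_a\langle v,e_a\rangle=\Delta_v/2$.

For each sign $\pm$, draw $\psi_\pm(a)$ independently for every $a$, with density $b\mapsto1\pm\xi_b/L$ relative to the law of $\psi(a)$. Set $e^\pm_a=e_{\psi_\pm(a)}$. Below, averages are taken over these draws and over the two signs.

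*The risk.* A sentence has at most $L$ distinct words. On these words, the averaged density of $\psi_\pm$ relative to $\psi$ is
$$\frac12\Big[\prod_{a\in x}\Big(1+\frac{\xi_{\psi(a)}}L\Big)+\prod_{a\in x}\Big(1-\frac{\xi_{\psi(a)}}L\Big)\Big]\le\sum_{i\text{ even}}\binom LiL^{-i}\le\cosh1.$$
The average risk of the competitors is thus at most $(\cosh1)\,R_{\rm par}$.

*The penalty.* For any point $o\in\mathbb R^d$ and any $t\in\mathbb R$, the average of $\sum_a\omega_a\|e^\pm_a-o\mp tv\|^2$ is
$$\frac12\sum_\pm\sum_b\omega_b\Big(1\pm\frac{\xi_b}L\Big)\|e_b-o\mp tv\|^2=\sum_b\omega_b\|e_b-o\|^2+t^2-\frac{t\Delta_v}L.\tag{17}$$

For $h^*$, take $o=\bar e$ and $t=\Delta_v/(2L)$. The variance is at most the second moment about any point. So the average penalty drops by at least $\lambda\Delta_v^2/(8L^2)$.

For $h$, use the embeddings $e^\pm_a\mp tv$ and the weights $\theta\pm tAv$. By assumption 1, this shift does not change the risk. By (17) with $o=0$, the average of $\|X\|^2$ changes by at most $(n+\kappa)t^2-nt\Delta_v/L$. The choice $t=n\Delta_v/(2L(n+\kappa))$ lowers the average penalty by at least $\Lambda\Delta_v^2/(8L^2)$.

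*Conclusion.* In both cases, near-optimality gives
$$\frac{\Lambda\Delta_v^2}{8L^2}\le(\cosh1)\,R_{\rm par}-R+\varepsilon_{\rm opt}.$$
Use $R\ge0$ and average $\Delta_v$ over $v$ with (11). The theorem follows because $8\times1.254^2\times\cosh1<20$. ∎

*Proof of corollary 1.* There are finitely many examples, and every paraphrase of an example of positive probability has positive probability. So $R_{\rm par}$ is at most a fixed multiple of $R$. By theorem 3, it suffices to show that the minimizers $X_\lambda$ satisfy $R(X_\lambda)/\lambda\to0$.

Let $X^*$ have minimal norm among the weights with zero risk. Then
$$0\le R(X_\lambda)/\lambda\le\tfrac12\big(\|X^*\|^2-\|X_\lambda\|^2\big).$$
The $X_\lambda$ are therefore bounded, and their limit points as $\lambda\to0$ have zero risk. These limit points have norm at least $\|X^*\|$, so the right side tends to zero. ∎

*Proof of proposition 1.* Let $t_a$ be $e_a$ clipped to $[-1,1]$, and let bars denote averages over the vocabulary. Since $c\binom L2=\lambda n$,
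$$R=\frac c2\big[(1+\bar t)^L+(1-\bar t)^L\big]+\lambda n\big(1-\overline{t^2}\big)\ge c+\lambda n\big(1-\mathrm{Var}(t)\big).$$
The penalty is at least $\frac{\lambda n}2\mathrm{Var}(e)\ge\frac{\lambda n}2\mathrm{Var}(t)$. As $\mathrm{Var}(t)\le1$, we get $R_\lambda\ge c+\lambda n/2$.

Equality requires $\mathrm{Var}(e)=\mathrm{Var}(t)=1$ and $\theta_0=0$. This is exactly the even split between $\pm1$, which does attain the bound.

At this split the loss is at most $2^{L-1}c$. A sentence repeats a word with probability at most $L^2/n$. Hence $R_{\rm par}/c\to1$ as $n\to\infty$, while $\Lambda/(\lambda n)\to1$. ∎

### E.2 Proof of theorem 4

Draw one word $b$ of the concept $\alpha$ from $\mu$, and give its representation to all the words of $\alpha$. This concept occurs at most once in a sentence, so the expected risk is unchanged. In statements 1 and 3, $\omega$ is proportional to $\mu$ on $\alpha$. The expectation of $\sum_a\omega_a\|e_a\|^2$ is then unchanged as well.

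The mean $\bar e$ changes by a random vector $Z$ with $\mathbb EZ=0$. This vector vanishes almost surely only if all the words of $\alpha$ already share one representation.

*Statement 3.* The expected variance decreases by $\mathbb E\|Z\|^2$. At a global minimizer we must therefore have $Z=0$.

*Statement 1.* After copying, add $v=-nZ/(n+\kappa)$ to every embedding, and subtract $Av$ from $\theta$. This does not change the risk. The expected change of $\|X\|^2$ is at most
$$2\,\mathbb E\big\langle v,\ n\bar e+nZ-A^\top\theta\big\rangle+(n+\kappa)\,\mathbb E\|v\|^2=-\frac{n^2\,\mathbb E\|Z\|^2}{n+\kappa}.$$
Again $Z=0$ at a global minimizer.

*Statement 2.* For $a=(\alpha,\beta)$, the chain rule gives $\nabla_{w_a}R=\mu_\beta\,\Phi_\alpha(w_a)$, where
$$\Phi_\alpha(w)=\sum_{i=1}^L\mathbb E\Big[\mathbf 1\{z_i=\alpha\}\,\nabla_{e_i}\ell(w_{x_1},\dots,w_{x_{i-1}},w,w_{x_{i+1}},\dots,w_{x_L};\theta,y)\Big].$$
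This function does not depend on $\beta$. Suppose two synonyms with indices $\beta$ and $\beta'$ share the embedding $w$ at a critical point. Then
$$\frac{\lambda w}{\mu_\beta}=-\Phi_\alpha(w)=\frac{\lambda w}{\mu_{\beta'}}.$$
If $\mu_\beta\ne\mu_{\beta'}$, this forces $w=0$. ∎
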